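# Exploration by Pessimism: Regret Exponents of Fixed and Randomized Risk Criteria under Power-Law Lower Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Cho et al. (2023) proposed to explore by acting greedily under a randomized risk criterion, with no separate estimate of epistemic uncertainty. We determine how well this can work when the criterion is applied to empirical return distributions. Rewards lie in $[0,1]$ and have distribution functions of order $x^\kappa$, and the criterion may be tuned to $\kappa$ and to the number of episodes $T$. Risk-seeking criteria, uniformly bounded perturbations and vanishing perturbations all have linear regret. In contrast, a fixed mixture of the mean and the worst case has regret $\tilde O(\sqrt T)$ for $\kappa=1$, in bandits and in episodic MDPs with deterministic transitions. For two-armed bandits we prove matching lower bounds over all monotone, affine-equivariant criteria. The best fixed criterion has worst-case regret $\Theta(T^{\alpha})$, where $\alpha=(1+|\kappa-1|)/(2+|\kappa-1|)$. Data-independent randomization lowers the exponent to $1/2$ when $\kappa>1$, and cannot lower it when $\kappa\le1$.

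## 1 Introduction

Distributional reinforcement learning estimates the law of the return, so an agent can rank actions by a risk criterion other than the mean. Several methods use this freedom to explore [4, 10, 11, 14]. Cho et al. [4] argue that a one-sided attitude to risk biases the collected data. Their algorithm, perturbed quantile regression (PQR), draws a new criterion at every step. They prove that the associated Bellman iteration converges to the risk-neutral optimum if the perturbations are uniformly bounded and their sizes are summable.

That theorem concerns exact Bellman updates. It leaves open how much regret the agent incurs when it must collect its own data, and whether a randomized criterion can beat the best fixed one.

An example shows where exploration can come from. Two actions have nearly uniform rewards on $[0,1]$. The first was tried once and paid $0.1$, and the second was tried a thousand times. A risk-seeking criterion scores them $0.1$ and at least about $0.5$, so the first is abandoned. The worst-case criterion scores them $0.1$ and about $0.001$, so the first is tried again. A rarely tried action looks safe because its worst outcomes have not yet been seen.

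We show that this effect suffices for near-optimal risk-neutral regret, and we find its limits. Suppose rewards satisfy $\mathbb P(R\le x)\asymp x^\kappa$ on $[0,1]$. Table 1 gives the optimal exponent for each way of choosing the criterion.

**Table 1.** Exponent of $T$ in the minimax regret for two arms (Corollary 4.4).

| Choice of criterion | $\kappa<1$ | $\kappa=1$ | $\kappa>1$ |
|---|---|---|---|
| Risk-seeking, or under the assumption of [4] | $1$ | $1$ | $1$ |
| Best fixed criterion | $\frac{2-\kappa}{3-\kappa}$ | $\frac12$ | $\frac{\kappa}{\kappa+1}$ |
| Best data-independent random sequence | $\frac{2-\kappa}{3-\kappa}$ | $\frac12$ | $\frac12$ |
| Best data-dependent choice | $\frac12$ | $\frac12$ | $\frac12$ |

Under this tail condition, we contribute the following.

- We construct fixed and randomized risk-averse criteria that attain the second and third rows. They use no count-based bonus and no optimistic prior. Their guarantees extend to MDPs with deterministic transitions, with polynomial dependence on the horizon.
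- We prove that these rows cannot be improved by any monotone, affine-equivariant criteria. Thus data-independent randomization improves the exponent exactly when $\kappa>1$.

## 2 Backgrounds & Related works

### 2.1 Distributional RL

Consider a finite, layered, episodic MDP with horizon $H$, a fixed initial state and deterministic transitions. We call its $M\ge2$ state-action pairs *edges*. Edge $e$ gives independent rewards in $[0,1]$ with distribution function $F_e$ and mean $\mu_e$. An episode follows a path $\pi$ of $H$ edges, with value $V(\pi)=\sum_{e\in\pi}\mu_e$. Let $\pi^*$ be an optimal path and $V^*$ its value. For $T\ge M$ episodes, define
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\big(V^*-V(\pi_t)\big).$$
A $K$-armed bandit is the case $H=1$, $M=K$.

The agent starts with one observation of every edge, so it knows the transitions. The successive rewards of $e$ form an i.i.d. *tape*. The first $n$ entries have empirical law $\hat F_{e,n}$, mean $\hat\mu_{e,n}$ and minimum $m_{e,n}$. The *count* of an edge is the number of entries seen so far. We omit $n$ when it is the current count.

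### 2.2 Exploration on Distributional RL

In episode $t$ the agent picks a criterion $\rho_t$ and computes, backward from terminal return zero,
$$Z_t(s,a)\overset{D}{=}\hat R(s,a)+Z_t(s',a_t(s')),\qquad a_t(s)\in\arg\max_a\rho_t\big(Z_t(s,a)\big).\tag{1}$$
Here $s'$ is the successor of $(s,a)$, the reward $\hat R(s,a)$ has the current empirical law, and the summands are independent. The agent then follows $a_t$. Ties may be broken by any non-anticipating method.

This is the finite-horizon form of the perturbed distributional Bellman optimality operator of [4], applied to the empirical model. The criterion selects actions, and the distributions passed backward are undistorted. In a bandit the agent pulls an arm with the largest *index* $\rho_t(\hat F_a)$.

### 2.3 Risk in Distributional RL

We identify random variables with their laws, write $\preceq$ for first-order stochastic order, and write $Q_Z$ for the quantile function of $Z$.

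**Definition 2.1.** A **criterion** is a real function $\rho$ on finitely supported laws such that $Z\preceq Z'$ implies $\rho(Z)\le\rho(Z')$, and $\rho(aZ+b)=a\rho(Z)+b$ for $a>0$ and $b\in\mathbb R$. It is **risk-seeking** if $\rho\ge\mathbb E$ and **risk-averse** if $\rho\le\mathbb E$.

Every criterion satisfies $\min Z\le\rho(Z)\le\max Z$. Examples include all distortion risk measures, law-invariant coherent risk measures written for rewards, and expectiles. The perturbations used in [4] are $\mathbb E_\xi[Z]=\int_0^1Q_Z(u)\xi(u)\,du$, where $\xi$ is a probability density.

**Definition 2.2.** A rule for choosing criteria is **fixed** if it always uses one deterministic criterion. It is **oblivious** if the random sequence $(\rho_t)$ is independent of the tapes. It is **adaptive** if $\rho_t$ may depend on the whole history.

Rules may depend on $T$, $M$, $H$ and the constants of Assumption 3.1 below. The Dirichlet sampling in PQR is oblivious, while QUOTA [14] is adaptive.

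## 3 Pessimism in Distributional RL

### 3.1 Criteria that do not explore

If the best arm can pay less than every possible reward of another arm, one such first observation excludes it forever under every criterion. Some condition on the lower tails is therefore needed.

**Assumption 3.1.** There are $\kappa>0$ and $L\ge1$ such that $x^\kappa/L\le F_e(x)\le Lx^\kappa$ for every edge $e$ and every $x\in[0,1]$.

Densities bounded above and away from zero on $[0,1]$ give $\kappa=1$. Beta laws with first parameter $\kappa$ give the other values.

**Theorem 3.2.** Fix any two-armed bandit satisfying Assumption 3.1, with means differing by $g>0$, and any adaptive rule.

1. Let $\beta\in(0,1]$. If $\rho_t(Z)\ge\beta^{-1}\int_0^\beta Q_Z(u)\,du$ for all $t$ and $Z$, then $\mathrm{Reg}(T)\ge\beta gT/(2^{\kappa+3}L^2)$.
2. Suppose $|\rho_t(\hat F_a)-\hat\mu_a|\le\Delta_t$ for both arms, where $\Delta_t\to0$ is deterministic and does not depend on $T$. Then $\liminf_T\mathrm{Reg}(T)/T>0$.

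Part 1 covers risk-seeking criteria ($\beta=1$), perturbations with $\xi\le B$ ($\beta=1/B$), and reweightings of $N$ midpoint quantiles as in PQR ($\beta=1/(2N)$). The convergence theorem of [4] assumes that $\xi_t$ is uniformly bounded and that $\sum_t\Delta_t<\infty$. Either condition alone forces linear regret here. This does not contradict that theorem, which uses the true reward laws.

### 3.2 A fixed pessimistic criterion

Theorem 3.2 says that substantial weight must be placed far down the lower tail. We use the risk-averse distortion
$$\rho^\lambda(Z)=\frac{\mathbb E Z+\lambda\min Z}{1+\lambda}.$$
Every atom in (1) has mass at least $T^{-H}$. On these laws $\rho^\lambda$ is therefore the perturbation with density $\xi=(1+\lambda T^H\mathbf 1_{[0,T^{-H}]})/(1+\lambda)$.

The mean and the minimum are both additive over independent sums. Hence (1) selects a path that maximizes the *score*
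$$\sum_{e\in\pi}(\hat\mu_e+\lambda m_e).\tag{2}$$

**Theorem 3.3 (Fixed criterion).** Suppose Assumption 3.1 holds. Put
$$\tau=\frac{HT}{M},\qquad\alpha=\frac{1+|\kappa-1|}{2+|\kappa-1|}.$$
Define $\lambda$ by $\lambda^\kappa=\tau^\alpha$ if $\kappa\le1$, and by $\lambda^\kappa=\tau^{1-\alpha}$ if $\kappa>1$. The fixed criterion $\rho^\lambda$ satisfies
$$\mathrm{Reg}(T)\le C_\kappa LM\tau^\alpha\times\begin{cases}H^{1-\kappa},&\kappa<1,\\ \log(2H\tau),&\kappa=1,\\ 1,&\kappa>1.\end{cases}$$
For two-armed bandits the logarithm can be removed.

If the agent may add noise to the rewards it records, the tail assumption can be enforced.

**Corollary 3.4.** Let transitions be deterministic and rewards be arbitrary in $[0,1]$. Record each reward $r$ as $(1+r)U/2$, with $U$ an independent uniform variable on $[0,1]$. Then $\rho^{\sqrt\tau}$ has regret $O(\sqrt{HMT}\log(2HT))$ for the original rewards.

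Indeed, the recorded rewards have distribution functions between $x$ and $2x$, and means $(1+\mu_e)/4$. Theorem 3.3 applies with $\kappa=1$, and the original regret is four times the recorded regret.

### 3.3 A randomized pessimistic criterion

For $\kappa>1$ the sample minimum decays slowly. A large $\lambda$ keeps poor actions in use for too long, while a small $\lambda$ cannot recover from an unlucky observation. Using large values only occasionally resolves the conflict.

> **Algorithm 1: Randomized pessimism ($\kappa>1$)**
>
> Set $q=\kappa/(\kappa-1)$ and $\lambda_0=M^{-1/\kappa}\sqrt{MT}$. In each episode $t$:
> 1. Draw $J_t$ uniformly from $\{1,\dots,T\}$, independently of everything else.
> 2. Set $\lambda_t=\lambda_0J_t^{-1/q}$.
> 3. Act by (1) with $\rho_t=\rho^{\lambda_t}$, and update the empirical laws.

**Theorem 3.5 (Randomized criterion).** Under Assumption 3.1 with $\kappa>1$, Algorithm 1 satisfies
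$$\mathrm{Reg}(T)\le C\sqrt{MT}\log^3(2T),$$
where, for fixed $\kappa$, the constant $C$ is bounded by a polynomial in $H$ and $L$.

The proof needs only a moment bound on $(\lambda_t)$ and that its large values are spread evenly over time. A suitable deterministic sequence therefore also works. The gain comes from varying the criterion. All proofs are in Appendix A.

## 4 Lower Bounds

This section answers three questions.

1. Can another fixed criterion beat the mixture of the mean and the minimum?
2. Can randomization help when $\kappa<1$?
3. What changes if the criterion may depend on the data?

Throughout, $L\ge4$, and an *instance* is a bandit satisfying Assumption 3.1. In the two theorems, $T$ is sufficiently large in terms of $\kappa$.

### 4.1 Fixed criteria

**Theorem 4.1.** For every $\kappa>0$ and every fixed rule, some two-armed instance has $\mathrm{Reg}(T)\ge c_\kappa T^{\kappa/(\kappa+1)}$.

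The proof considers the lowest value that an arm's index typically reaches. If this value is large, one unlucky reward can exclude the best arm. If it is small, a change confined to the far lower tail can reverse the ranking of two arms.

### 4.2 Randomized criteria

**Theorem 4.2.** For every $\kappa\in(0,1]$ and every oblivious rule, some two-armed instance has $\mathrm{Reg}(T)\ge c_\kappa T^{(2-\kappa)/(3-\kappa)}$.

We construct an instance in which, with constant probability, the best arm looks worse at all quantiles except the very lowest. Only strongly pessimistic rounds can then select it. A rule with enough such rounds wastes them on a second instance, which has a clearly inferior arm.

### 4.3 Adaptive criteria

Theorem 4.2 fails without obliviousness.

**Proposition 4.3.** For every $\kappa>0$, some adaptive rule has regret $O(L\sqrt T\log(2T))$ on all two-armed instances. For $T\ge K\ge2$, every algorithm has regret at least $c_\kappa\sqrt{KT}$ on some $K$-armed instance.

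This adaptive rule uses counts to choose its criterion. The lower bound is the usual minimax argument [2], carried out within our class. It shows that Theorem 3.3 for $\kappa=1$ and Theorem 3.5 are optimal for $K$-armed bandits up to logarithms, among all algorithms. Combining the results gives the following.

**Corollary 4.4.** Fix $\kappa>0$ and $L\ge4$, and consider two-armed instances. The minimax regret of fixed rules is $\Theta(T^\alpha)$. For oblivious rules it is $\Theta(T^\alpha)$ if $\kappa\le1$, and $\tilde\Theta(\sqrt T)$ if $\kappa>1$. For adaptive rules it is $\tilde\Theta(\sqrt T)$. It is $\Theta(T)$ for risk-seeking rules, and for rules satisfying the assumption of [4] with bounds independent of $T$.

## 5 Related Works

The closest earlier work is by Galichet, Sebag and Teytaud [6]. They observed that a decreasing empirical minimum produces some early exploration, and that an unlucky start can still exclude an arm. Their MIN algorithm maximizes the empirical minimum. It has logarithmic regret when the arm with the best mean also has the strictly largest essential infimum and the laws have enough mass near their infima. In our setting all infima coincide, so they do not identify the best arm.

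The sample minimum serves here as a noisy count, an idea familiar from size estimation [5]. For $\kappa=1$, the term $\lambda m_{e,n}$ is a random analogue of the explicit bonus of order $\sqrt{T\log T}/n$ of Simchi-Levi, Zheng and Zhu [13]. Our decomposition by the largest underestimate of the optimal arm follows the analysis of MOSS [1; 9, Chapter 9].

Banihashem et al. [3] prove linear regret for myopic agents whose indices lie in narrow confidence intervals, including pessimistic agents. Theorem 3.2 is an elementary argument of the same kind. Their pessimism subtracts a confidence width and so penalizes rarely tried arms, whereas pessimism about the empirical law favors them. Bootstrap and Dirichlet methods [8, 12] also explore by reweighting data. They add optimistic pseudo-rewards and reweight each arm separately, at a scale set by its count.

Count-based optimism has been used to learn risk-sensitive policies [7], which is a different objective. A recent preference-weighted method [15] has a risk-neutral consistency guarantee under vanishing perturbations, as in [4]. We know of no earlier matching regret bounds for exploration by a risk criterion alone.

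## 6 Conclusions

On empirical return distributions with power-law lower tails, a risk criterion explores through its pessimistic side. For two arms we found the optimal regret exponents of fixed, oblivious and adaptive rules. The proposal of Cho et al. to randomize the criterion gives a polynomial gain exactly when $\kappa>1$, and the perturbations that achieve it are neither uniformly bounded nor vanishing.

Our results do not cover stochastic transitions, where the minimum is no longer additive along a single path, or neural approximation of the return law. The optimal exponent for adaptive rules with three or more arms and $\kappa<1$ also remains open.

## A Proof

Unless stated otherwise, positive constants $c$ and $C$ depend only on $\kappa$ and may change between lines.

### A.1 Technical Lemmas

The averages $\hat\mu_k$ of i.i.d. variables in $[0,1]$, with mean $\mu$ and variance $s^2$, form a reverse martingale. Doob's maximal inequality, together with Hoeffding's lemma for the last bound, gives for $z>0$
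$$\mathbb P\Big(\sup_{k\ge1}\hat\mu_k\ge z\Big)\le\frac\mu z,\qquad\mathbb P\Big(\sup_{k\ge n}|\hat\mu_k-\mu|\ge z\Big)\le\frac{s^2}{nz^2},\qquad\mathbb P\Big(\sup_{k\ge n}\pm(\hat\mu_k-\mu)\ge z\Big)\le e^{-2nz^2}.\tag{3}$$
Under Assumption 3.1, the identity $\mathbb P(m_n>x)=(1-F(x))^n$ gives, for $x,v>0$,
$$\sum_{n\ge1}\mathbb P(m_n>x)\le Lx^{-\kappa},\qquad\mathbb P(m_n^\kappa>v)\le e^{-nv/L},\qquad\mathbb E\,m_n^\kappa\le\frac Ln,\qquad\mathbb P(m_n^\kappa\le v)\le nLv.\tag{4}$$

**Lemma A.1 (Underestimation).** For a tape $(X_i)$ satisfying Assumption 3.1 and $\lambda\ge1$, let $D=\sup_n(\mu-\hat\mu_n-\lambda m_n)_+$. Then
$$\mathbb ED\le CL\times\begin{cases}\lambda^{-\kappa/(2-\kappa)},&\kappa<1,\\(1+\log\lambda)/\lambda,&\kappa=1,\\ \lambda^{-\kappa},&\kappa>1.\end{cases}$$
For $\kappa\le1$ and $y>0$, also $\mathbb P(D>y)\le12L\lambda^{-\kappa}y^{\kappa-2}$.

*Proof.* Let $\hat\mu_n^{(i)}$ be the average after replacing $X_i$ by an independent copy. Put $W_i=1/i+\sup_{n\ge i}(\mu-\hat\mu^{(i)}_n)$. Then $W_i\le2$, and $W_i$ is independent of $X_i$. By (3), for $0<z\le2$,
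$$\sum_i\mathbb P(W_i>z)\le\frac2z+\sum_ie^{-iz^2/2}\le\frac6{z^2}.$$
If $D>y$, choose $n$ with $\mu-\hat\mu_n-\lambda m_n>y$, and $i\le n$ with $X_i=m_n$. Replacing $X_i$ changes the average by at most $1/i$, so $W_i>y+\lambda X_i$. A union bound and independence give
$$\mathbb P(D>y)\le6\,\mathbb E\big[(y+\lambda X_1)^{-2};\ \lambda X_1\le2\big].\tag{5}$$

For $\kappa>1$, integrating over $y$ yields
$$\mathbb ED\le6\,\mathbb E\big[(\lambda X_1)^{-1};\lambda X_1\le2\big]\le6\sum_{j\ge0}2^j\,\mathbb P(\lambda X_1\le2^{1-j})\le CL\lambda^{-\kappa}.$$
For $\kappa\le1$, the right side of (5) is at most
$$12\int_0^\infty(y+z)^{-3}\,\mathbb P(\lambda X_1\le z)\,dz\le12L\lambda^{-\kappa}\int_0^\infty(y+z)^{\kappa-3}dz\le12L\lambda^{-\kappa}y^{\kappa-2}.$$
Finally use $\mathbb ED\le y_0+\int_{y_0}^1\mathbb P(D>y)\,dy$ with $y_0=\lambda^{-\kappa/(2-\kappa)}$. ∎

**Lemma A.2 (Change of measure).** Let $p=\mathbb P(Y=1)\in[3/8,1)$ and $0<\eta\le1/2$. Let $Y^\eta$ equal $1$ with probability $\eta$, and otherwise be distributed as $Y$. Suppose an event depends only on the first $k$ entries of a $Y$-tape and on independent randomness, and has probability $a$. With a $Y^\eta$-tape, its probability is at least $a^2e^{-4k\eta^2}$.

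*Proof.* Put $p'=p+\eta(1-p)$. The likelihood ratio is constant away from $1$, so
$$\chi^2(Y\,\|\,Y^\eta)=\frac{(p'-p)^2}{p'(1-p')}=\frac{\eta^2(1-p)}{p'(1-\eta)}\le4\eta^2.$$
By Cauchy–Schwarz, $a^2$ is at most $(1+4\eta^2)^k$ times the new probability. ∎

**The base law.** For the lower bounds of Section 4, put $\theta=2^{-1/\kappa}$ and let $\mathbb P(X=\theta^j)=2^{-j-1}$ for $j\ge0$. Its mean $\mu$ lies in $[1/2,1)$, and
$$x^\kappa/2\le\mathbb P(X<x)\le\mathbb P(X\le x)\le x^\kappa\qquad(0<x\le1).\tag{6}$$
If $\theta x\le\psi(x)\le x$ for all $x\in[0,1]$, then $\psi(X)$ satisfies Assumption 3.1 with $L=2$. We write $\hat X_k$ for the empirical law of the first $k$ entries of an $X$-tape, and similarly for other tapes.

### A.2 Proof of Theorem 3.2

Let arm 1 be the better arm.

*Part 1.* Put $x=(\beta/(4L))^{1/\kappa}$, so that $F_2(x)\le\beta/4$. By (3), with probability at least $1/2$ we have $\hat F_{2,n}(x)<\beta/2$ for all $n$. The quantiles of arm 2 at levels above $\beta/2$ then exceed $x$, so its index always exceeds $x/2$. Independently, the first reward of arm 1 is at most $x/2$ with probability at least $\beta/(2^{\kappa+2}L^2)$. When both events occur, arm 1 is never pulled.

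*Part 2.* Choose $t_0$ with $\Delta_t<\mu_2/8$ for $t>t_0$. With positive probability the first $t_0+1$ rewards of arm 1 are at most $\mu_2/4$. Applying the first bound in (3) to one minus the rewards of arm 2 gives
$$\mathbb P\Big(\inf_n\hat\mu_{2,n}>\mu_2/2\Big)\ge1-\frac{1-\mu_2}{1-\mu_2/2}>0.$$
On the intersection of these independent events, induction on $t>t_0$ shows that the index of arm 1 stays below $3\mu_2/8$ and that of arm 2 stays above it. Arm 1 is not pulled after $t_0$. ∎

### A.3 Proof of Theorem 3.3

Let $D_e$ be the variable of Lemma A.1 for edge $e$. Since $\pi_t$ maximizes (2),
$$V^*-V(\pi_t)\le\sum_{e\in\pi^*}D_e+\sum_{e\in\pi_t}\big[(\hat\mu_e-\mu_e)_++\min(\lambda m_e,H)\big].$$
The truncation is valid because the left side is at most $H$ and every term is nonnegative.

Bound the two terms in brackets using $b\le y+(b-y)_+$, with thresholds $y_1=\tau^{-1/2}$ and $y_2=\tau^{\alpha-1}$ respectively. There are $HT=M\tau$ edge visits, and each edge is visited at most once at each count. By (3), $\sum_n\mathbb P(\hat\mu_{e,n}-\mu_e>z)\le1/(2z^2)$. Integrating this and the first bound in (4) gives
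$$\frac{\mathrm{Reg}(T)}M\le\tau\Big(\max_e\mathbb ED_e+y_1+y_2\Big)+\frac1{2y_1}+L\lambda^\kappa\int_{y_2}^Hz^{-\kappa}\,dz.$$
We have $\tau y_1+\tau y_2+1/(2y_1)\le3\tau^\alpha$. Lemma A.1 gives $\tau\,\mathbb ED_e\le CL\tau^\alpha$, with an extra factor $1+\log\lambda$ when $\kappa=1$. For $\kappa<1$, $\kappa=1$ and $\kappa>1$, the last term is at most
$$\frac{L\tau^\alpha H^{1-\kappa}}{1-\kappa},\qquad L\sqrt\tau\log(H\sqrt\tau),\qquad\frac{L\tau^{\kappa(1-\alpha)}}{\kappa-1}=\frac{L\tau^\alpha}{\kappa-1},$$
respectively. This proves the general bound.

Now take two arms with gap $g$ and $\kappa=1$, with arm 1 better. If $D_1\le g/2$, a pull of arm 2 at count $n$ requires $\hat\mu_{2,n}-\mu_2>g/5$ or $\lambda m_{2,n}>g/5$. The tail bound of Lemma A.1, with (3) and (4), gives
$$\mathrm{Reg}(T)\le\frac{24LT}\lambda+\frac{25}{2g}+5L\lambda.$$
Since $\lambda=\sqrt{T/2}$, this is $O(L\sqrt T)$ for $g\ge T^{-1/2}$. For smaller $g$, use $\mathrm{Reg}(T)\le gT$. ∎

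### A.4 Proof of Theorem 3.5

In this proof $C$ may also depend polynomially on $H$ and $L$. Put $\ell=6\log(2T)$. Let $\mathcal E$ be the event that:

- for all $e$ and $n\le2T$, we have $|\hat\mu_{e,n}-\mu_e|\le\sqrt{\ell/n}$ and $m_{e,n}^\kappa\le L\ell/n$;
- for all $j\in\{1,\dots,T\}$, every interval of $w$ episodes contains at least $wj/(2T)-\ell$ episodes with $J_t\le j$.

A binomial variable $B$ satisfies $\mathbb Ee^{-B}\le e^{-\mathbb EB/2}$, so each interval condition fails with probability at most $e^{-\ell}$. With (3), (4) and $M\le T$, a union bound gives $\mathbb P(\mathcal E^c)\le1/T$. Thus $\mathcal E^c$ contributes at most $H$ to the regret.

Since $\pi_t$ maximizes the score,
$$V^*-V(\pi_t)\le\sum_{e\in\pi^*}(\mu_e-\hat\mu_e)+\sum_{e\in\pi_t}(\hat\mu_e-\mu_e)+\lambda_t\sum_{e\in\pi_t}m_e.\tag{7}$$

**Terms on the played path.** On $\mathcal E$, the second term sums over $t$ to at most $2\sqrt{\ell HMT}$. Since $1/q+1/\kappa=1$, Hölder's inequality and (4) bound the expected sum of the third term by
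$$\Big(H\sum_t\mathbb E\lambda_t^q\Big)^{1/q}\Big(\sum_e\sum_{n\le T}\mathbb Em_{e,n}^\kappa\Big)^{1/\kappa}\le(H\lambda_0^q\ell)^{1/q}(ML\ell)^{1/\kappa}\le C\ell\sqrt{MT}.$$

**The term on the optimal path.** For a power of two $n\le T$, let *phase $n$* be the interval of episodes in which the smallest count on $\pi^*$ lies in $[n,2n)$. Let $w$ be its length, and put
$$\delta=\sqrt{\ell/n},\qquad x=\min_{e\in\pi^*}m_{e,2n},\qquad v=x^\kappa,\qquad n_*=L\ell(2H)^\kappa/v.$$
Work on $\mathcal E$, where $n_*\ge\max(n,\ell)$. During the phase, the first term of (7) is at most $H\delta$. Some edge of $\pi^*$ has count below $2n$, so the score of $\pi^*$ is at least $V^*-H\delta+\lambda_tx$. A path whose counts are all at least $n_*$ has score at most $V^*+H\delta+\lambda_tx/2$.

Such a path cannot be played when $\lambda_tx\ge5H\delta$, that is, when
$$J_t\le y:=\big(\lambda_0x/(5H\delta)\big)^q.$$
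Each episode of the phase with $J_t\le y$ therefore increases a count that is below $n_*$. There are at most $Mn_*$ such episodes. If $y\ge1$, the interval condition with $j=\min(T,\lfloor y\rfloor)$ gives
$$w\le8Mn_*\max(1,T/y).$$
If $y<1$, this holds because $w\le T$.

Put $A=8ML\ell(2H)^\kappa$ and $v_0=5A^{1/q}H\delta/\lambda_0$. Since $1+q/\kappa=q$, on $\mathcal E$ we have
$$w\le\min(T,A/v)+T\min\big(1,(v_0/v)^q\big).\tag{8}$$
By (4), $\mathbb P(v\le z)\le2nHLz$. The first term of (8) thus has mean at most
$$\min(T,\ 1+2nHLA\log T)\le C\ell\sqrt{MnT}.$$
The second has mean at most $2nHLv_0T\int_0^1s^{-1/q}ds=2\kappa nHLv_0T$. Using $n\delta^2=\ell$,
$$\mathbb E[H\delta w;\mathcal E]\le C\ell^{3/2}\sqrt{MT}+C\ell\,(M\ell)^{1/q}\,T/\lambda_0\le C\ell^2\sqrt{MT}.$$
There are at most $\ell$ phases, which completes the proof. ∎

### A.5 Proof of Theorem 4.1

Put $h=\lceil T/2\rceil$. Suppose the better arm's index at some count $k\le h$ is smaller than all of the worse arm's indices at counts $1,\dots,h$. Then the worse arm is pulled at least $h$ times. Otherwise its count would stay at most $h$, the better arm would be pulled at most $k-1$ times, and there would be at most $2h-2<T$ pulls in total. We call this situation a *lock-out*.

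Let $S=\min_{k\le h}\rho(\hat X_k)$ for the base law, and let $\sigma\le1$ be a median of $S$. Put $x_0=(4h)^{-1/\kappa}$. By (6), the first $h$ entries all exceed $x_0$ with probability at least $3/4$. Since $S$ is at least their minimum, $\sigma>x_0$.

**First instance.** Take the arms $X$ and $\theta X$. The first reward of the better arm is below $\theta\sigma$ with probability at least $\sigma^\kappa/4$. Independently, the first $h$ indices of the worse arm are at least $\theta\sigma$ with probability at least $1/2$. This is a lock-out, so
$$\mathrm{Reg}(T)\ge ch\sigma^\kappa.$$
This proves the theorem unless
$$\sigma\le c_1h^{-1/(\kappa(\kappa+1))},\tag{9}$$
where $c_1$ is a small constant fixed below. Assume (9).

**Second instance.** Put $\eta=(1-\theta)x_0/(2\sigma)<(1-\theta)/2$. Let $\psi(x)=\theta x$ for $x\le2\sigma$, and $\psi(x)=x$ otherwise. Take the arms $\psi(X)$ and $(1-\eta/2)X$. By (6), the first mean exceeds the second by at least $\mu\eta/2-(2\sigma)^{\kappa+1}$. Since $\eta\ge(1-\theta)x_0/2$, condition (9) makes this gap at least $\mu\eta/4$ if $c_1$ is small enough.

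For every $x\ge x_0$,
$$\psi(x)\le(1+\eta)x-2\eta\sigma.$$
This is immediate for $x>2\sigma$. For $x_0\le x\le2\sigma$ it follows from $(1-\theta)x\ge2\eta\sigma$.

With probability at least $1/4$, the $X$-tape underlying the better arm has $S\le\sigma$ and its first $h$ entries exceed $x_0$. At the count attaining $S$, monotonicity and affine equivariance bound the index of that arm by
$$(1+\eta)\sigma-2\eta\sigma=(1-\eta)\sigma.$$
Independently, the first $h$ indices of the worse arm are at least $(1-\eta/2)\sigma$ with probability at least $1/2$. A lock-out therefore has probability at least $1/8$. By (9),
$$\mathrm{Reg}(T)\ge\frac{h\mu\eta}{32}\ge\frac{c\,h^{1-1/\kappa}}\sigma\ge c\,h^{\kappa/(\kappa+1)}.\qquad∎$$

### A.6 Proof of Theorem 4.2

**Step 1: a separating law.** Put $n=\lfloor T^{2/(3-\kappa)}/6\rfloor\le T/6$ and $\delta=n^{-1/2}$. For $j\ge1$ let
$$u_j=2^{-j}=\mathbb P(X\le\theta^j),\qquad d_j=\min\big(u_j/8,\ 8\delta u_j^{1/4}\big).$$
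Let $j_0$ be the largest $j$ with $u_j\ge2^{12}/n$, and put $\varepsilon=\theta^{j_0}$. Then $\varepsilon^\kappa<2^{13}/n$.

Define $Y$ on $\{\theta^j:j\ge0\}$ and $G$ on $\{\theta^j:0\le j\le j_0\}$ by
$$\mathbb P(Y\le\theta^j)=u_j+2d_j\quad(j\ge1),\qquad\mathbb P(G\le\theta^j)=u_j+d_j\quad(1\le j\le j_0).$$
These are valid laws because $d_j\le u_j/8$. Moreover $Y\preceq X$, $\mathbb P(Y=1)\ge3/8$, and
$$\mu-\mathbb EY=\sum_{j\ge1}2d_j(\theta^{j-1}-\theta^j)\le16\delta.\tag{10}$$

Given an $X$-tape and a $Y$-tape, let $\mathcal G$ be the following event: at every count $k\ge n$ and every $1\le j\le j_0$, both empirical distribution functions at $\theta^j$ are within $d_j$ of their means. By the variance bound in (3),
$$\mathbb P(\mathcal G^c)\le\frac94\sum_{j=1}^{j_0}\frac{u_j}{nd_j^2}\le\frac94\sum_{j=1}^{j_0}\Big(\frac{64}{nu_j}+\frac{\sqrt{u_j}}{64}\Big)\le\frac94\Big(\frac1{32}+\frac3{64}\Big)<\frac14.$$
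On $\mathcal G$, for all $k,k'\ge n$,
$$\hat Y_k\preceq G\preceq\hat X_{k'}+\varepsilon,\qquad\hat X_{k'}\preceq G/\theta.\tag{11}$$
Indeed, comparing distribution functions on the grid gives $\hat Y_k\preceq G\preceq\max(\hat X_{k'},\varepsilon)$. The last relation in (11) follows from $u_j-d_j\ge u_{j+1}+d_{j+1}$.

Put $\sigma=\varepsilon/\delta$, so that $\sigma^{-\kappa}\ge2^{-13}n^{1-\kappa/2}$. Call round $t$ *pessimistic* if $\rho_t(G)\le\sigma$, and let $\nu$ be the number of pessimistic rounds. Since $G$ is deterministic and the rule is oblivious, the set of pessimistic rounds is independent of the tapes.

**Step 2: many pessimistic rounds.** Suppose $\mathbb P(\nu>2n)\ge1/2$. Take the arms $X$ and $\theta X$, and put $r=\lfloor\sigma^{-\kappa}/8\rfloor$. Consider three independent events:

- $\nu>2n$;
- the better arm satisfies $\hat X_k\preceq G/\theta$ for all $k\ge n$;
- the first $r$ rewards of the worse arm exceed $\sigma/\theta$.

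Their probabilities are at least $1/2$, $3/4$ and $1-4r\sigma^\kappa\ge1/2$. Suppose all three occur and the worse arm is pulled fewer than $r$ times. Its index then always exceeds $\sigma/\theta$. In a pessimistic round, the better arm has index at most $\sigma/\theta$ unless its count is below $n$. It therefore takes fewer than $n$ pessimistic rounds, and the worse arm takes more than $n$.

So, on these events, the worse arm is always pulled at least $\min(r,n)$ times. The gap is constant, and hence
$$\mathrm{Reg}(T)\ge cn^{1-\kappa/2}\ge cT^{(2-\kappa)/(3-\kappa)}.$$

**Step 3: few pessimistic rounds.** Now suppose $\mathbb P(\nu\le2n)\ge1/2$. Run the rule with arm 1 equal to $(1-\delta)Y$ and arm 2 equal to $X$. We claim that
$$\mathbb P(\text{arm 1 is pulled fewer than }3n\text{ times})\ge1/8.\tag{12}$$

Couple the tape $(Y_i)$ with an $X$-tape $(X_i')$, independent of arm 2, so that $Y_i\le X_i'$. Define a *reference run* with the same criteria and the same second arm. Its first arm uses $(X_i')$, and its ties are broken by independent fair coins.

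The count of arm 1 in the actual run never exceeds its count in the reference run. To see this, it suffices to consider a round in which these counts both equal some $k$. The counts of arm 2 then agree too. All rewards are positive, so
$$\rho_t\big((1-\delta)\hat Y_k\big)<\rho_t(\hat X'_k).$$
If the actual run pulls arm 1, the reference run therefore strictly prefers arm 1 and pulls it as well.

At the start of round $2n-1$ the two counts sum to $2n$. Given the criteria, the reference run is symmetric in its arms, so arm 1 then has count at most $n$ with probability at least $1/2$. Consequently, with probability at least $\frac12(\frac12-\frac14)=\frac18$, all of the following hold in the actual run:

- $\nu\le2n$;
- $\mathcal G$ holds for $(Y_i)$ and the tape of arm 2;
- at the start of round $2n-1$, arm 1 has count at most $n$ and arm 2 has count at least $n$.

From that round on, suppose arm 1 is pulled at a count $k\ge n$, while arm 2 has count $k'\ge n$. By (11),
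$$\rho_t(G)-\varepsilon\le\rho_t(\hat X_{k'})\le(1-\delta)\rho_t(\hat Y_k)\le(1-\delta)\rho_t(G).$$
Thus $\rho_t(G)\le\varepsilon/\delta$, and the round is pessimistic. The final count of arm 1 is at most $n+\nu\le3n$, which proves (12).

**Step 4: making arm 1 the better arm.** Put $\eta=18\delta/(1-\mu)$. For large $T$, both $\eta$ and $\delta$ are at most $1/2$. Replace arm 1 by $(1-\delta)Y^\eta$. By (10), its mean is at least
$$\mathbb EY+\eta(1-\mathbb EY)-\delta\ge\mu+\delta.$$
Its distribution function lies between $x^\kappa/4$ and $\frac54(1-\delta)^{-\kappa}x^\kappa\le\frac52x^\kappa$, so Assumption 3.1 holds.

The event in (12) depends on the tape of arm 1 only through its first $3n$ entries. By Lemma A.2, it now has probability at least $e^{-12n\eta^2}/64$. This is a positive constant because $n\delta^2=1$. Therefore
$$\mathrm{Reg}(T)\ge c\,\delta\,(T-3n)\ge cT^{(2-\kappa)/(3-\kappa)}.\qquad∎$$

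### A.7 Proof of Proposition 4.3

*Upper bound.* Put $\ell=6\log(2T)$, and let $n_1,n_2$ be the current counts. Use the mean as the criterion if $|\hat\mu_1-\hat\mu_2|>\sqrt{\ell/n_1}+\sqrt{\ell/n_2}$, and use the minimum otherwise.

Let arm 1 be better by $g$, and put $n=\lceil16\ell/g^2\rceil$. Outside an event of probability at most $1/T$, every empirical mean at count $k\le T$ is within $\sqrt{\ell/k}$ of its expectation. The mean criterion then selects only arm 1, and the minimum is used only when $\min(n_1,n_2)\le n$. A pull of arm 2 at count $k>n$ therefore requires $m_{2,k}\ge m_{1,n}$. By independence and (4), this has probability at most $nL\,\mathbb Em_{2,k}^\kappa\le nL^2/k$. Hence
$$\mathrm{Reg}(T)\le1+\min\big(gT,\ gn(1+L^2\ell)\big)=O(L\ell\sqrt T).$$

*Lower bound.* Give all $K$ arms the base law $X$. By Markov's inequality, some arm is pulled at most $3T/(2K)\le3T/4$ times with probability at least $1/3$. This event depends on at most $5T/(2K)$ entries of its tape. Replace that arm by $X^\eta$ with $\eta=\frac12\sqrt{K/T}$. The new instance satisfies Assumption 3.1 with $L=4$, and the modified arm is best by $\eta(1-\mu)$. By Lemma A.2, the event retains probability at least $e^{-5/2}/9$. The regret is at least $c\eta T\ge c\sqrt{KT}$. ∎
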